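# Query-Independent Neighborhood Metrics That Resist Free Riders Are NP-Hard to Optimize

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local community detection is usually posed as maximizing a goodness metric over the node sets that contain a query. Wu, Jin, Li and Zhang showed that seven standard metrics reward irrelevant nodes, which they called free riders. Several remedies followed, and they led to NP-hard problems. We prove that this price is unavoidable for every metric that does not depend on the query and is a function of bounded-radius neighborhood statistics. The function is arbitrary.

Call a community *clear* if it is large, induces an expander, and is joined to the rest of the graph by a very small cut that is also sparse at every node. Suppose that such a metric scores each clear community above every set that meets it in a single node, or that meets it but consists almost entirely of free riders. We show that maximizing the metric is then NP-hard. This holds for one query node, on graphs of constant degree, with or without a connectivity constraint. The obstacle lies in the formulation: some metric in the class does satisfy the requirement, and clear communities can be found exactly in polynomial time by other means.

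## 1. INTRODUCTION

A basic task in network analysis is to find the community around a given node. The standard approach fixes a goodness metric and looks for the best scoring set that contains the query. Common metrics measure internal density, minimum degree, conductance, or the sharpness of the boundary.

Wu et al. [23] found that these metrics share a defect. A set padded with irrelevant nodes can score at least as well as the intended community. For example, take a regular graph formed by two expanders $A$ and $B$ joined by a few edges, with the query in $A$. Density, minimum degree and subgraph modularity all prefer $A\cup B$ to $A$.

Removing this *free rider effect* has become a design goal for community models. Minimum-size cores [5], closest truss communities [12], density modularity [14], and the query biased formulation of [23] all address it. Each leads to an NP-hard problem. This leaves open whether a better formula could be both tractable and free of the effect.

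In this paper, we rule this out for a broad class, unless P = NP. A *neighborhood metric* is any function of the numbers of radius-$r$ neighborhoods of each kind, where a neighborhood records which of its nodes lie in the candidate set. The class contains the seven metrics analyzed in [23], density modularity, trussness, and fixed-depth message passing networks that read the membership bits.

We ask very little of such a metric. It is tested only on clear communities, where the answer is unambiguous. It must beat only those sets that share a single node with the community or have almost all their nodes outside it. We call such a metric *resistant*. Theorem 1 says that **every resistant neighborhood metric is NP-hard to maximize**. Any two of the three properties can be achieved, as Table 1 shows.

**Table 1: Any two properties are compatible**

| Metric | Neighborhood | Tractable | Resistant |
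|---|---|---|---|
| Classic density | ✓ | ✓ | × |
| Smallest isolated set (Section 3.3) | ✓ | NP-hard | ✓ |
| Indicator of clear communities (Section 3.3) | × | ✓ | ✓ |

The proof cannot inspect the metric, which need not be monotone or continuous. Nor can it hide a clear community, since these are easy to find. Instead, we build a graph that hides a small set $Y$ with a very sparse cut. We then rewire the graph in ways that preserve all neighborhood statistics. One rewiring turns $Y$ into a clear community. Others turn each uninformative competitor into a wrong answer for a clear community. A metric that behaves well on the easy instances is thus forced to solve the hard one.

The theorem is a worst-case statement, and its scope has two limits. It does not cover metrics that use the query or global structure, such as the query biased density or the diameter. Also, like the definition in [23], it compares the score of the true community with that of a wrong set. It does not assert that the maximizer itself is far from the community.

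## 2. RELATED WORK

**The free rider effect:** Wu et al. [23] prove the effect for supermodular metrics, for certain ratios, and for several individual formulas. Huang et al. [12] and Kim et al. [14] prove hardness for their own remedies, and the latter note that density modularity does not remove the effect completely. Dai et al. [6] study which objectives in a density-based family admit strongly local optimization. These results concern metrics of a given form. We know of no earlier result that derives hardness from the absence of free riders.

**Size-constrained search:** Bounding the size of a community makes the minimum degree model NP-hard [22]. Amini et al. [2] show that the smallest subgraph of minimum degree $d\ge3$ has no constant-factor approximation unless P = NP. For the problem with a query node, our Theorem 5 allows the degree requirement to be relaxed as well. It is a rooted, node-wise analogue of small-set expansion hardness [20], and it does not imply that hypothesis.

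**General limits:** Kleinberg's impossibility theorem [15] is axiomatic, and the resolution limit [10] concerns modularity. Majumdar [18] proves hardness of a general clustering template. Our theorem applies to each metric separately, in the manner of the node-deletion theorem of Lewis and Yannakakis [16].

**Techniques:** Switching edges to fool local statistics is classical in finite model theory [8]. Our gap construction uses a biased long code with list decoding, as in [7], and expander-based threshold amplification, as in [19]. Lemma 6 follows the combinatorial analysis of the replacement product [1]. Theorem 2(b) combines recursive spectral partitioning [13] with flow-based cut improvement [3]. See [24] for local algorithms for well-connected clusters.

## 3. RESISTANCE TO FREE RIDERS

In this section, we define the class of metrics and state the main theorem.

### 3.1 Neighborhood Metrics

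Graphs are simple, undirected and unweighted. Table 2 lists the notation.

**Table 2: Main symbols**

| Symbol | Definition |
|---|---|
| $G[S]$ | subgraph induced by $S$ |
| $e(X,X')$ | number of adjacent pairs in $X\times X'$ |
| $\mathrm{vol}(X)$; $\mathrm{vol}_A(X)$ | sum of the degrees of $X$ in $G$; in $G[A]$ |
| cut of $A$ | the edges with exactly one end in $A$ |
| $f(G,S)$ | goodness of $S$ in $G$, valued in a totally ordered set |

The *cohesiveness* of $A$ is
$$\min_{\emptyset\ne X\subsetneq A}\frac{e(X,A\setminus X)}{\min\{\mathrm{vol}_A(X),\mathrm{vol}_A(A\setminus X)\}},$$
or zero if $G[A]$ is disconnected. The *expansion* of $A$ is defined in the same way, with cardinalities in place of volumes.

**PROBLEM 1.** [Single-Query Detection] *Given a graph $G$ and a node $q$, find a set $S$ such that*
*1) $q\in S$;*
*2) $f(G,S)$ is maximized.*

The *connected version* allows only sets for which $G[S]$ is connected.

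**DEFINITION 1.** [Neighborhood Metric] *Mark each node by whether it lies in $S$. The marked $r$-ball of $v$ is the marked subgraph, rooted at $v$, induced by the nodes within distance $r$ of $v$. The profile of $(G,S)$ is the multiset of isomorphism types of these balls over all nodes of $G$. A metric is a neighborhood metric if, for some fixed $r\ge1$, it is a function of the profile.*

The profile determines the numbers of nodes and edges of $G$, and the joint distribution of internal and external degrees in $S$. So classic density, edge-surplus, minimum degree, subgraph modularity, density-isolation, external conductance and local modularity are neighborhood metrics. So is any function of them. A metric to be minimized is handled by reversing the order.

### 3.2 The Main Theorem

**DEFINITION 2.** [Clear Community] *Let $0<\varepsilon<1$. A set $A$ of at least $1/\varepsilon$ nodes is $\varepsilon$-clear if*
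*1) every node of $G$ has at most an $\varepsilon$ fraction of its edges in the cut of $A$;*
*2) the cut of $A$ has at most $|A|^\varepsilon$ edges;*
*3) the cohesiveness of $A$ is at least $1/50$.*

**DEFINITION 3.** [Resistance] *A set $S$ is a wrong answer for $A$ if*
$$0<|S\cap A|\le\max\{1,\varepsilon|S|\}.$$
*A metric is $\varepsilon$-resistant if $f(G,S)<f(G,A)$ whenever $A$ is $\varepsilon$-clear in $G$ and $S$ is a wrong answer for $A$. For the connected version, this is required only of connected $S$.*

A wrong answer is a feasible solution for any query in $S\cap A$. Either all its other nodes are free riders, or at least a $1-\varepsilon$ fraction of its nodes are. Its F-score $2|S\cap A|/(|S|+|A|)$ is at most $2\varepsilon$. The bare query counts as a wrong answer, which excludes metrics such as $-|S|$. Resistance becomes a weaker requirement as $\varepsilon$ decreases.

**THEOREM 1.** *Let $f$ be a neighborhood metric that is $\varepsilon$-resistant for some $\varepsilon>0$. If Problem 1 for $f$ can be solved in polynomial time, then P = NP. This holds already on regular graphs of a fixed degree depending on $\varepsilon$. The same is true of the connected version.*

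**COROLLARY 1.** *Assume P ≠ NP, and let $f$ be a neighborhood metric for which Problem 1 is solvable in polynomial time. For every $\varepsilon>0$, there are a graph $G$, an $\varepsilon$-clear community $A$ and a wrong answer $S$ with $f(G,S)\ge f(G,A)$. For the connected version, $S$ is connected.*

The corollary is the contrapositive of the theorem, which we prove in Sections 4–6.

### 3.3 Clear Communities Are Easy

The next theorem shows that resistance can be achieved, and that the detection task itself is tractable. Call a set *isolated* if it satisfies condition 1 of Definition 2.

**THEOREM 2.** *Let $\varepsilon\le10^{-5}$, let $A$ be $\varepsilon$-clear, and let $q\in A$.*

*(a) Consider the neighborhood metric equal to $-|S|$ on isolated sets and to $-\infty$ elsewhere. Then $A$ is its unique maximizer among sets containing $q$.*

*(b) Given $G$ and $q$, the set $A$ can be found in polynomial time.*

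**PROOF.** (a) Suppose that an isolated set splits $A$ into two nonempty parts. Let $B$ be the part of smaller $\mathrm{vol}_A$. Then
$$e(B,A\setminus B)\le\varepsilon\,\mathrm{vol}(B)\le\tfrac{\varepsilon}{1-\varepsilon}\mathrm{vol}_A(B),$$
which contradicts cohesiveness. So every isolated set containing $q$ contains $A$.

(b) We maintain a set $W\supseteq A$, initially the component of $q$. Put
$$\Phi(X)=\frac{e(X,W\setminus X)}{\min\{\mathrm{vol}(X),\mathrm{vol}(W\setminus X)\}}.$$
Apply the algorithmic Cheeger inequality [13] to $G[W]$, with loops restoring the degrees of $G$. It gives in polynomial time a set $X_0$ with $\Phi(X_0)\le3\sqrt{\min\Phi}$.

If $W\ne A$, then $\Phi(A)\le\varepsilon$, so $\Phi(X_0)<1/100$. If $W=A$, every cut has $\Phi\ge(1-\varepsilon)/50$. We therefore return $W$ if $\Phi(X_0)\ge1/100$.

Otherwise, one minimum cut computation finds $X\subseteq W$ minimizing
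$$e(X,W\setminus X)+\mathrm{vol}(X\triangle X_0)/100.$$
The set $X_0$ beats both $\emptyset$ and $W$, so $X$ is neither of these. Suppose that $X$ splits $A$. Moving the part $B$ of smaller $\mathrm{vol}_A$ to the other side changes the objective by at most
$$\Big(-\frac{1-\varepsilon}{50}+\varepsilon+\frac1{100}\Big)\mathrm{vol}(B)<0,$$
a contradiction. So we replace $W$ by the side containing $q$ and repeat. □

By (a), distinct clear communities are disjoint. Hence the indicator of clear communities is a resistant metric. The algorithm in (b) maximizes it, since every set is optimal when $q$ lies in no clear community.

## 4. A GAP PROBLEM ON COLORED TREES

In this section, we construct the hard problem behind Theorem 1. We may assume that $\varepsilon\le1/4$. Fix a prime $d\equiv1\pmod4$ and put
$$D=d+1,\qquad j=\lfloor\varepsilon D\rfloor-1,\qquad\eta=\frac{j}{4D},\qquad\beta=\frac{\eta^4}{4d}.$$
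We take $d$ large enough that $D\ge1000$ and $j^2\ge32D$.

### 4.1 Two Known Results

**Ramanujan graphs [17].** For every $g$ there is a constant $C_0=C_0(D,g)$ with the following property. For each $m\ge1$, one can construct in time polynomial in $m$ a $D$-regular graph of girth greater than $g$ such that:

- its number of nodes $m'$ is even and lies between $m$ and $C_0m$;
- all its adjacency eigenvalues except the largest have absolute value at most $2\sqrt D$.

These are the graphs of [17] whose second prime is $1$ modulo $4d$. The size bound follows from the prime number theorem for arithmetic progressions. By standard spectral bounds [11], such a graph has expansion at least $D/2-\sqrt D$, and
$$e(X,X')\le D|X||X'|/m'+2\sqrt{D|X||X'|}.\tag{1}$$

**Label Cover [4, 21, 9].** An instance is a biregular bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(u,w)$, where $u$ is the left end. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\sigma(w)$. For every $\gamma>0$, there is a fixed alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges.

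### 4.2 Two Gadgets

A *colored tree* is a rooted tree whose leaves carry colors. Its inner nodes are called *gates*. Given a set $T$ of colors, a leaf is *live* if its color is in $T$, and a gate is *live* if more than $j$ of its children are live. All other nodes are *dead*. A gate is *clean* if at most one of its children has a state different from its own.

Both gadgets place new gates, each with $d$ children, above copies of given trees.

**LEMMA 1.** *From trees $R_1,\dots,R_m$, one can build in polynomial time a tree $\mathrm{Vote}(R_1,\dots,R_m)$, with $m^{O(1)}$ new gates, such that for every $T$:*

*(a) if all the $R_i$ have the same state, then every new gate has that state and is clean;*

*(b) if the root is live, then at least $\eta m$ of the $R_i$ are live.*

**PROOF.** Take a Ramanujan graph with $m'$ nodes, where $m\le m'=O(m)$. At level $0$, assign an input to each node, using each input at most $2m'/m$ times. At level $i+1$, the tree of a node is a gate above the level-$i$ trees of $d$ of its neighbors. Output any tree of level $\lfloor\log_2m'\rfloor+1$. Part (a) is immediate.

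Let $X$ and $X'$ be the sets of nodes with live trees at two consecutive levels. If $|X|\le jm'/(2D)$, then (1) gives
$$j|X'|\le\tfrac j2|X'|+2\sqrt{D|X||X'|},$$
so $|X'|\le16D|X|/j^2\le|X|/2$. If fewer than $\eta m$ inputs are live, the condition holds at level $0$. Then no tree of the last level is live. □

**LEMMA 2.** *Let $X\subseteq\Sigma$, and let a tree $R(L)$ be given for each $L\subseteq X$ with $|L|<d$. There is a tree $\mathrm{Select}(X,R)$, whose number of new gates depends only on $|X|$ and $d$, such that for every $T$:*

*(a) if some $a\in\Sigma$ is such that each $R(L)$ is live exactly when $a\in L$, then the root is live exactly when $a\in X$, and all new gates are clean;*

*(b) if the root is live, then some $R(L)$ is live.*

**PROOF.** If $|X|<d$, use $R(X)$. Otherwise split $X$ into $d$ nonempty parts $X_i$ of nearly equal size, and place a gate above the trees $\mathrm{Select}(X\setminus X_i,R)$. In (a), induction shows that exactly one child is dead if $a\in X$, and all are dead if $a\notin X$. For (b), follow live children down from the root. □

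### 4.3 The Gap

**THEOREM 3.** *For every $\alpha>0$, it is NP-hard to distinguish the following two cases for a colored tree with $N$ colors.*

*Yes: some $T$ with $|T|\le\alpha N$ makes the root live and every gate clean.*

*No: every $T$ that makes the root live has $|T|\ge\beta N$.*

*This holds for trees with three further properties. The root has $D$ children and every other gate has $d$. Every color occurs on a positive even number of leaves. The colors form $d$ classes, and no gate has two leaf children whose colors are in the same class.*

**PROOF.** Fix an integer $p\ge\max\{d,1/\alpha\}$. Put $J=4dp^d/\eta^4$, and reduce from Label Cover with $\gamma<\eta^2/(2dJ)$.

*Construction.* The colors are the pairs $(u,h)$, where $u$ is a left node and $h:\Sigma\to\mathbb Z_p$. A *list* is a subset of $\Sigma$ with fewer than $d$ elements.

For a left node $u$, a list $L$ and a function $x:\Sigma\setminus L\to\mathbb Z_p$, form a gate with leaves colored $(u,h_1),\dots,(u,h_d)$. Here $h_i$ vanishes on $L$ and equals $x+i$ elsewhere. Let $\mathrm{Test}_u(L)$ be the Vote of these gates over all $x$. For a right node $w$ and a list $L$, define
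$$R_w(L)=\mathop{\mathrm{Vote}}_{e=(u,w)}\ \mathrm{Select}\big(\pi_e^{-1}(L),\mathrm{Test}_u\big),\qquad R^*=\mathop{\mathrm{Vote}}_{w}\ \mathrm{Select}(\Sigma,R_w).$$
The tree $R^*$ has polynomial size.

*Completeness.* Let $\sigma$ satisfy every edge. Take $T=\{(u,h):h(\sigma(u))=0\}$, which is a $1/p$ fraction of the colors. A bottom gate has all its children live if $\sigma(u)\in L$, and at most one live otherwise. So it is clean, and $\mathrm{Test}_u(L)$ is live exactly when $\sigma(u)\in L$.

By Lemma 2(a), each input of $R_w(L)$ is live exactly when $\sigma(w)\in L$. The same then holds for $R_w(L)$. Lemmas 2(a) and 1(a) now show that $R^*$ is live and that all its gates are clean.

*Soundness.* Suppose that $T$ contains less than an $\eta^4/4$ fraction of the colors and makes $R^*$ live. For uniformly random $h$, put
$$\mu_u(L)=\Pr[(u,h)\in T\mid h\text{ vanishes on }L].$$
Call $L$ *good for $u$* if $\mu_u(L)\ge\eta^2$. For random $x$, each $h_i$ is uniform among the functions vanishing on $L$. So if $\mathrm{Test}_u(L)$ is live, Lemma 1(b) gives $\mu_u(L)\ge\eta j/d\ge\eta^2$, and $L$ is good.

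Call $u$ *light* if $\mu_u(\emptyset)<\eta^2/2$. All but an $\eta^2/2$ fraction of the left nodes are light. Let $u$ be light, and let $L_1,\dots,L_k$ be disjoint good lists, which are necessarily nonempty. The variables
$$\xi_i=p^{|L_i|}\,\mathbf 1[h\text{ vanishes on }L_i]-1$$
are independent, with mean $0$ and variance at most $p^d$. By Cauchy–Schwarz,
$$k\eta^2/2\le\sum_i\big(\mu_u(L_i)-\mu_u(\emptyset)\big)=\mathbb E\Big[\mathbf 1[(u,h)\in T]\sum_i\xi_i\Big]\le\sqrt{kp^d}.$$
Thus $k\le4p^d/\eta^4$. The union $J_u$ of a maximal disjoint family of good lists therefore has at most $J$ elements, and it meets every good list.

By Lemmas 1(b) and 2(b), at least an $\eta$ fraction of the right nodes $w$ have a list $L_w$ with $R_w(L_w)$ live. Applying both lemmas again, at least an $\eta^2$ fraction of the edges $e=(u,w)$ have a list inside $\pi_e^{-1}(L_w)$ that is good for $u$. For at least an $\eta^2/2$ fraction of all edges, $u$ is also light, so $\pi_e(J_u)$ meets $L_w$.

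Label $u$ at random from $J_u$ and $w$ at random from $L_w$, and arbitrarily where these sets are undefined or empty. The expected fraction of satisfied edges is at least $\eta^2/(2dJ)>\gamma$.

*The further properties.* Place a gate above $d-1$ copies of $R^*$ and one copy of $\mathrm{Vote}_u\mathrm{Test}_u(\emptyset)$. The last tree contains every color, and under the set $T$ from completeness it is dead with all gates clean. The new gate is live exactly when $R^*$ is. Next, place a root above $D$ copies of the result. Since $D$ is even, every color occurs an even number of times.

Finally, replace each leaf of color $c$ by a gate with leaves colored $(c,1),\dots,(c,d)$. The second coordinate is the class. Completeness holds with $T\times\{1,\dots,d\}$. If a set of new colors makes the root live, so does its projection to the old colors. Hence the soundness threshold becomes $\eta^4/(4d)=\beta$. □

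## 5. REWIRING THAT PRESERVES THE PROFILE

In this section, we give two operations that a neighborhood metric cannot detect, and a test for expansion. Let $r$ be the radius of $f$, and put $g=2r+6$ and $K=D^{g+4}$. Call a graph *admissible* if it is $D$-regular with girth greater than $g$. In such a graph, at most $K$ nodes and at most $K$ edges lie within distance $g+2$ of any given node or edge.

For a directed edge $(u,v)$, its *branch of depth $i$* is defined recursively. At depth $0$, it is the mark of $v$. At depth $i$, it is the mark of $v$ together with the multiset of depth-$(i-1)$ branches of the edges $(v,w)$ with $w\ne u$.

The *type* of $(u,v)$ is the ordered pair of the depth-$r$ branches of $(u,v)$ and $(v,u)$. Let $C=C(D,r)$ be the number of types. Since $r$-balls are trees, the marked ball of a node is determined by the types of the edges leaving it.

**LEMMA 3.** [Switching] *Let $(u,v)$ and $(u',v')$ be edges of the same type at distance at least $g$ in a marked admissible graph. Replace them by $(u,v')$ and $(u',v)$. The result is admissible and has the same profile, and all other edges keep their types.*

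**PROOF.** By induction on $i\le r$, untouched edges keep their depth-$i$ branches, and the new edges have the branches of the old ones in both directions. Indeed, at each of the four endpoints, one branch of depth $i-1$ has been exchanged for an equal one.

A cycle through a new edge contains a path of untouched edges between two of the four endpoints. This path has length at least $g$, by the distance assumption or by the girth. □

**LEMMA 4.** [Transplanting] *Let $H$ be a graph with an even number $h$ of nodes, maximum degree at most $D$, and girth greater than $g$. In a marked admissible graph, let $\Omega$ be a set of at least $Kh$ nodes such that all nodes within distance $r+1$ of $\Omega$ have one common mark.*

*Then we can delete a set $X\subseteq\Omega$ of $h$ nodes at pairwise distance at least $g+2$, insert $H$ as an induced subgraph with the common mark, and add one edge at each former neighbor of $X$. The result is admissible and has the same profile, and all surviving edges keep their types.*

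**PROOF.** Choose $X$ greedily. Its deletion leaves $Dh$ distinct nodes that each lack one edge. Pair up the nodes of $X$. For each pair $x,x'$, match the former neighbors of $x$ to those of $x'$. This proposes $Dh/2$ new edges.

The total missing degree of $H$ is an even number $2k\le Dh$. Discard $k$ of the proposed edges, and join their $2k$ ends to $H$ so as to make all degrees $D$. Add the other proposed edges.

Every deleted edge had, in both directions, branches carrying only the common mark. By induction on the depth, all surviving edges keep their branches, and all new edges have branches carrying only that mark. So the profile is unchanged.

Consider a cycle that uses an added edge outside $H$. It contains a path of surviving edges between two distinct former neighbors of $X$. If these belong to different nodes of $X$, the path has length at least $g$. If they belong to the same node, it has length at least $g-1$, and its ends are nonadjacent. In both cases the cycle is longer than $g$. □

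**LEMMA 5.** *Let $A$ be the disjoint union of $A_0$ and $F$. Suppose that $A_0$ has expansion at least $D/20$ and that $F$ induces a forest. Suppose also that every node of $F$ has at least $3D/4$ neighbors in $A$, and every node of $A_0$ has at most one neighbor in $F$. Then $A$ has expansion at least $D/21$.*

**PROOF.** Given a cut of $A$, let $X$ be a side containing at most half of $A_0$. Put $X_0=X\cap A_0$ and $X_F=X\cap F$. At least $D|X_0|/20$ edges inside $A_0$ are cut. At least $(3D/4-2)|X_F|-|X_0|$ edges join $X_F$ to $A\setminus X$. The total is at least $(D/20-1)|X|\ge D|X|/21$. □

## 6. THE REDUCTION

In this section, we prove Theorem 1. Each rewiring below keeps a connected wrong answer connected, so the proof covers both versions of Problem 1.

### 6.1 The Graph

Set
$$\rho=\min\Big\{\frac{\varepsilon\beta}{4d(20C+1)^C},\ \frac1{2KC_0}\Big\},\qquad\alpha=\frac{\varepsilon\rho}{4K}.$$
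Take a tree from Theorem 3 with $N$ colors and $\tau\ge N$ nodes. Let $B$ be an admissible Ramanujan graph with $b$ nodes, where
$$(\Lambda\tau)^{2/\varepsilon}\le b\le C_0(\Lambda\tau)^{2/\varepsilon}.$$
The constant $\Lambda$ is sufficiently large in terms of all earlier constants. In particular, any fixed multiple of $\tau$ used below is at most $(\rho b)^\varepsilon$.

For each color $c$, occurring on $n_c$ leaves, take a copy of $B$. Remove from it $n_c/2$ edges at pairwise distance at least $g$, chosen greedily. Call the result the *block* of $c$. Identify the ends of the removed edges, called *ports*, with the leaves of color $c$. Let $G$ be the resulting graph, and let the query $q$ be the root.

The graph $G$ is connected and $D$-regular. Its number of nodes $n$ satisfies $Nb\le n\le Nb+\tau$. Within a block, any two ports are at distance at least $g$. A cycle that is not contained in one block passes through some block between two ports. Hence $G$ is admissible.

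Call a set $A$ in an admissible graph *sharp* if:

- it has at least $\rho b$ nodes and expansion at least $D/21$;
- its cut has at most $2K\tau$ edges, with at most $j+1$ at any node.

Every sharp set is $\varepsilon$-clear.

### 6.2 Merging Blocks

Fix a node set $S$ of $G$ and a spanning forest of $G[S]$. By Petersen's theorem, $B$ decomposes into $D/2$ spanning 2-regular subgraphs. In each block, take $\lfloor D/8\rfloor$ of these, and exclude the removed edges and the forest edges. At least $(D/8-3)b$ edges remain.

Choose $m=\lceil Db/9\rceil$ of the remaining edges in each block, orient them arbitrarily, and call them *spare*. Each node meets at most $D/4$ spare edges. Let $y_c(\theta)$ count the spare edges of type $\theta$ in the block of $c$. A nonempty set $I$ of blocks is *compatible* if
$$\sum_\theta\min_{c\in I}y_c(\theta)\ge0.95\,m.$$

**LEMMA 6.** *If $I$ is compatible, then switching spare edges among its blocks gives an admissible graph in which their union has expansion at least $D/20$. The profile of $S$ is unchanged, and $S$ stays connected if it was connected.*

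**PROOF.** Let $t=|I|$ and $y(\theta)=\min_{c\in I}y_c(\theta)$. For each type $\theta$ and each pair of blocks of $I$, perform
$$\big\lfloor\max\{0,y(\theta)-K\}/t\big\rfloor$$
switches, each using one unused spare edge of type $\theta$ from either block. Before each switch, both blocks have more than $K$ such edges. So two of them are at distance at least $g$, and Lemma 3 applies. The spanning forest is untouched.

The number of new edges between any two blocks is at least
$$2(0.95m-CK)/t-2C\ge Db/(5t),$$
because $t\le\tau$ and $b$ is large. The unswitched edges of each block have expansion at least $D/2-\sqrt D-D/4-1\ge D/5$.

Let $X$ be a subset of the union. Let $X^*$ be the union of the blocks that have more than half their nodes in $X$. Put $z=|X\triangle X^*|$, and let $k$ be the number of nodes on the smaller side of the cut given by $X^*$.

The set $X$ cuts at least $Dz/5$ unswitched edges. The set $X^*$ cuts at least $Dk/10$ new edges, so $X$ cuts at least $\max\{0,Dk/10-Dz/4\}$ of them. In total, $X$ cuts at least
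$$\frac{Dz}5+\frac12\Big(\frac{Dk}{10}-\frac{Dz}4\Big)\ge\frac{D(k+z)}{20}$$
edges. The smaller side of this cut has at most $k+z$ nodes. □

### 6.3 The Planted Set

Until Section 6.5, assume that the tree is a Yes instance, with witness $T^*$. Consider the subgraph induced by the live gates and the blocks of $T^*$. Let $Y$ be the node set of its component containing $q$. Then $b\le|Y|\le\alpha Nb+\tau$, and $\alpha N\ge1$.

**LEMMA 7.** *There is a connected admissible graph $G_Y$ on $n$ nodes in which $Y$ is sharp and $f(G_Y,Y)=f(G,Y)$.*

**PROOF.** The cut of $Y$ consists of tree edges. Since all gates are clean, it has at most two edges at each node.

Take $S=Y$ in Section 6.2. In each block of $Y$, all but $K\tau\le m/20$ spare edges have the type in which every node lies in $Y$. So these blocks are compatible, and we merge them by Lemma 6. Lemma 5 then applies, with $F$ the set of gates in $Y$. □

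The next lemma says that $Y$ outscores every large sharp set, in every admissible graph of the same size.

**LEMMA 8.** *Let $A$ be sharp in an admissible graph $G'$ on $n$ nodes, with $|A|\ge\rho n$. Then $f(G',A)<f(G,Y)$.*

**PROOF.** Let $H$ be the subgraph of $G_Y$ induced by the nodes within distance $2r$ of $Y$. If needed, add one adjacent node to make its number of nodes $h$ even. Then $H$ is connected and
$$h\le|Y|+K\tau+1\le2\alpha n.$$
Since $G_Y$ is connected, some node of $H$ has degree less than $D$.

Let $\Omega$ consist of the nodes of $A$ at distance more than $r+1$ from its complement. Then $|\Omega|\ge|A|-2K^2\tau\ge\rho n/2\ge Kh$. Transplant $H$ into $(G',A)$ by Lemma 4. This gives a graph $G''$ and a set $S''=(A\setminus X)\cup V(H)$ with the same profile as $(G',A)$.

We check that $S''$ is connected. Each node has at most one neighbor in $X$. If $A\setminus X$ were disconnected in $G'$, its smallest component would send at most one edge per node to the rest of $A$, contradicting the expansion of $A$. Moreover, $H$ is connected and is joined to $A\setminus X$ by an edge.

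Nodes at distance less than $2r$ from $Y$ have the same neighbors in $G''$ as in $G_Y$. So $Y$ is sharp in $G''$, and the marked $r$-balls meeting $Y$ are the same in both graphs. All other balls are $D$-regular trees disjoint from $Y$, and both graphs have $n$ nodes. Thus $(G'',Y)$ and $(G_Y,Y)$ have the same profile.

Finally, $Y\subseteq S''$ and $|Y|\le2\alpha n\le\varepsilon|S''|$. So $S''$ is a wrong answer for $Y$, and resistance gives
$$f(G',A)=f(G'',S'')<f(G'',Y)=f(G,Y).\qquad\square$$

### 6.4 The Competitors

For a set $S$ containing $q$, let $T(S)$ be the set of colors whose blocks meet $S$. In the connected version, we assume that $S$ is connected.

**LEMMA 9.** *If $|T(S)|\ge\beta N$, then $f(G,S)<f(G,Y)$.*

**PROOF.** Group the blocks of $T(S)$ by their color class and by the numbers $y_c(\theta)$, each rounded down to a multiple of $m/(20C)$. There are at most $d(20C+1)^C$ groups, so one has $k\ge4\rho N/\varepsilon$ blocks. The rounding loses at most $m/20$ in total. Hence every nonempty subset of this group is compatible.

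From this group, take the $\lfloor\varepsilon k\rfloor$ blocks containing the fewest nodes of $S$. Since $N\ge1/\alpha$, there are at least $2\rho N$ of them. Their union $A$ satisfies
$$|A|\ge\rho n,\qquad0<|S\cap A|\le\varepsilon|S|.$$
The cut of $A$ consists of edges from ports to their parents. The chosen colors lie in one class, so each node meets at most one cut edge.

Lemma 6 now gives a graph $G'$ in which $A$ is sharp. By resistance and Lemma 8,
$$f(G,S)=f(G',S)<f(G',A)<f(G,Y).\qquad\square$$

**LEMMA 10.** *If $|T(S)|<\beta N$ and the root is dead under $T(S)$, then $f(G,S)<f(G,Y)$.*

**PROOF.** States in this proof refer to $T(S)$. Let $v$ be a deepest dead tree node in $S$. It exists because $q\in S$, and it is a gate because every leaf in $S$ is live.

Let $Z$ consist of $v$ and the descendants reachable from it through dead nodes only. Form $F$ by adding to $Z$, for each leaf in $Z$, the nodes of its block within distance $r+1$ of it. These blocks avoid $S$, so $F\cap S=\{v\}$. By the girth and the spacing of the ports, $F$ induces a tree.

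Call a block edge $(x,y)$ with $x\in F$ and $y\notin F$ a *frontier edge*. There are at most $K\tau$ frontier edges, and their outer ends $y$ are distinct. The branches of a frontier edge stay inside its block. So it has the *blank* type, in which no node lies in $S$.

Let $\Omega$ consist of the nodes that lie in blocks avoiding $S$ and are at distance at least $g$ from all ports. Then $|\Omega|\ge(1-\beta)Nb-K\tau\ge n/2$. Take an admissible Ramanujan graph $H$ with between $n/(2KC_0)$ and $n/(2K)$ nodes, and transplant it into $\Omega$. It becomes a separate component whose edges are all blank. The tree $F$, the frontier edges and $G[S]$ are untouched.

Now switch each frontier edge $(x,y)$ with an edge $(x',y')$ of $H$. Choose this edge at distance at least $g$ from $(x,y)$ and disjoint from the edges of $H$ used before. This excludes only $O(\tau)$ edges, so a choice exists. Call the final graph $G'$, and put $A=F\cup V(H)$.

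The cut of $A$ consists of the edges $(x',y)$, the edges from gates of $Z$ to live children, and the edge from $v$ to its parent, if any. So it has at most $2K\tau$ edges. A gate of $Z$ meets at most $j+1$ of them, and every other node meets at most one.

The graph $H$ has lost only a matching, so its expansion is still at least $D/20$. Each of its nodes has at most one neighbor in $F$. By Lemma 5, $A$ is sharp. Also $|A|\ge\rho n$ and $S\cap A=\{v\}$. By resistance and Lemma 8,
$$f(G,S)=f(G',S)<f(G',A)<f(G,Y).\qquad\square$$

### 6.5 The Overall Procedure

**PROOF OF THEOREM 1.** Given a colored tree, build $(G,q)$ and solve Problem 1 once, obtaining a set $S$. Answer Yes exactly when $|T(S)|<\beta N$ and $T(S)$ makes the root live.

In a No instance, no set passes this test. In a Yes instance, $Y$ is connected and contains $q$, so $f(G,S)\ge f(G,Y)$. By Lemmas 9 and 10, $S$ passes the test. Thus a polynomial-time algorithm for Problem 1 solves the NP-hard problem of Theorem 3. □

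The procedure never evaluates $f$, and the rewirings appear only in the analysis.

## 7. PROBLEM VARIANTS

In this section, we treat graphs with many triangles, and then algorithms that need not optimize any metric.

**Graphs with many triangles:** The graphs above are triangle-free, which is an unfair test for truss-based metrics. Hardness persists if resistance is required only on graphs rich in cliques.

**THEOREM 4.** *Fix $s\ge1$ and $\varepsilon>0$, and let $f$ be a neighborhood metric. Suppose that $f(G,S)<f(G,A)$ whenever every edge of $G$ lies in a clique on $2s$ nodes, $A$ is $\varepsilon$-clear, and $0<|S\cap A|\le\max\{s,\varepsilon|S|\}$. If Problem 1 for $f$ is solvable in polynomial time, then P = NP. The same holds for the connected version, with the hypothesis restricted to connected $S$.*

**PROOF.** Form $G^s$ by replacing each node of $G$ with an $s$-clique and each edge with a complete bipartite graph. Up to automorphism, a node set of $G^s$ is a multiset of nodes of $G$ with multiplicities at most $s$. It is connected exactly when its support is. Use the multiplicity as the mark. The profile in $G$ then determines the profile in $G^s$.

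Repeat Sections 5 and 6 with these marks, giving all nodes of a community multiplicity $s$. Lemmas 3 and 4 hold for any finite set of marks, with a larger $C$. In Section 6.2, use a spanning forest of the support. In Lemma 9, count nodes with multiplicity. In Lemma 10, the intersection now has at most $s$ nodes.

It remains to check that a sharp set $A$ with $k$ nodes becomes $\varepsilon$-clear. Condition 1 is inherited, and condition 2 holds for large $\Lambda$. For condition 3, consider a subset containing a fraction $x_v$ of the clique of each $v\in A$, where $\mu=\sum_vx_v\le k/2$. Let $R$ contain each $v$ independently with probability $x_v$. The subset cuts at least
$$s^2\,\mathbb E\,e(R,A\setminus R)\ge\frac{s^2D}{21k}\,\mathbb E\big[|R|(k-|R|)\big]\ge\frac{s^2D\mu}{21}\Big(\frac12-\frac1k\Big)$$
edges, since $|R|$ has variance at most $\mu$. Its volume is at most $s^2(D+1)\mu$. The ratio exceeds $1/50$. □

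**Arbitrary algorithms:** If the target set is not assumed to be cohesive, a similar limit applies to every method, with or without query bias. Even when the query lies in a small isolated set, it is NP-hard to avoid both a large excess of nodes and a loosely attached member.

**THEOREM 5.** *For every $\varepsilon\in(0,1/4]$ there is a degree $D$ such that, for every constant $M$, it is NP-hard to distinguish the following cases for a $D$-regular graph, a node $q$ and a number $k$.*

*Yes: $q$ lies in a connected set of at most $k$ nodes whose cut has at most two edges at each node.*

*No: every set that contains $q$ and induces minimum degree greater than $\varepsilon D$ has more than $Mk$ nodes.*

**PROOF.** Build $G$ as in Section 6.1, with $r=1$ and $\alpha<\beta\eta/M$. Put $k=2\alpha Nb$. In a Yes instance of Theorem 3, the set $Y$ qualifies.

In a No instance, let $S$ contain $q$ and induce minimum degree at least $j+2$. Every gate in $S$ has more than $j$ children in $S$. By induction from the leaves, all tree nodes in $S$ are live under $T(S)$. In particular the root is live, so $S$ meets at least $\beta N$ blocks.

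Let $X$ be its intersection with one of them. By (1),
$$j|X|\le e(X,X)\le D|X|^2/b+2\sqrt D\,|X|.$$
Since $2\sqrt D\le j/2$, we get $|X|\ge2\eta b$. Hence $|S|\ge2\beta\eta Nb>Mk$. □

## 8. CONCLUSIONS

Unless P = NP, no query-independent function of bounded-radius neighborhood statistics is both tractable and resistant to free riders. This remains true under a connectivity constraint, and it holds even though the communities in question are easy to find. A tractable resistant metric must therefore use the query, as Wu et al. proposed, or use structure that bounded-radius statistics do not capture.

Two questions remain open. The first is whether hardness persists when we require only that the maximizer have a high F-score. The second is whether the radius may be allowed to grow logarithmically with the size of the graph.
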